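# A short derivation of the thermodynamic costs of Turing machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolchinsky and Wolpert showed that a Turing machine computing $f$ has a physical realization that releases heat $kT\ln 2\cdot K(x|f(x))$ on input $x$. They also showed that no realization with an upper-semicomputable heat function does better, apart from an additive term set by the complexities of $f$ and of that heat function. We give a short, self-contained proof of both statements. Our realization pushes its input onto a heat bath whose states are stacks of inputs. The partition function of a stack is a geometric series, which converges exactly when the prescribed heats obey a strict Kraft inequality. This replaces the relaxation step, quasistatic protocol and relative-entropy calculations of the original proof. As in that proof, we allow auxiliary states and an infinite bath. Our bath is tailored to the heat function, and a limit is needed only when the Kraft inequality is tight, which does not happen for the optimal realization. The lower bound follows by applying Levin's interval argument directly to the heat function. We also recover the bounded thermodynamic complexity and infinite expected heat of the two realizations of universal machines that Kolchinsky and Wolpert studied.

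## I. Introduction

Landauer's principle ties the heat released by a computation to the information that the computation discards [1]. That information is usually measured by Shannon entropy, so it belongs to an ensemble of inputs. Zurek proposed a counterpart for a single run: turning $x$ into $y$ should cost $K(x|y)$, the length of the shortest program that recovers $x$ from $y$ [2].

Kolchinsky and Wolpert made this proposal a theorem of stochastic thermodynamics [3]. They characterized the possible *heat functions* of a Turing machine (TM), which give the heat released on each input. They then singled out a *dominating realization*, whose heat function is Zurek's cost, and proved it optimal up to an additive constant among computable realizations. In this paper we give a shorter proof of that theorem and of the characterization on which it rests.

### A. Summary of results

We measure heat in units of $kT\ln 2$. The argument has three steps.

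(1) The second law forces any heat function $Q$ of a map $f$ to obey the Kraft inequality $\sum_{x:f(x)=y}2^{-Q(x)}\le 1$ for each output $y$.

(2) Conversely, suppose that a function $G$ makes this sum $Z<1$. Take a bath whose states are stacks of inputs, with each entry $x$ carrying energy $G(x)$. Its partition function is $1/(1-Z)$. Pushing the input onto the stack is reversible and releases heat $G(x)$. The case $Z=1$ follows by a limit.

(3) If $f$ is computable and $Q$ is upper semicomputable, the same inequality lets us lay out disjoint intervals in $[0,1)$, including one of length about $2^{-Q(x)}$ for each preimage $x$ of $y$. The binary address of that interval describes $x$ given $y$.

These steps yield the characterization of heat functions (Proposition 1) and the main theorem (Theorem 2), with the same dependence of the constants as in [3]. The main simplification is step (2). No coding theorem or thermodynamic protocol is imported.

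Sections II and III fix the computational and physical setting. Section IV states the main theorem, and Section V gives its consequences for universal machines. Appendices A and B contain the whole proof of the theorem, and Appendix C proves the consequences.

### B. Prior work

The construction in [3] applies an auxiliary Hamiltonian, lets the system relax within each preimage, and then invokes a quasistatic protocol from the literature. The heat is found from two relative entropies. The lower bound in [3] cites the conditional coding theorem, which is proved in [4] by way of a universal conditional semimeasure.

Kolchinsky later derived a bound for noisy and quantum processes from a fluctuation theorem, and approached it with a nine-step protocol [5]. Ebtekar and Hutter obtained generalizations from randomness conservation [6]. These results cover processes that we do not consider. Heat functions have also been used to study universality [7] and circuits [8].

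Several of our ingredients are known. Step (1) is the argument of [3], and inequalities of this kind appear earlier in Turgut's work [9]. Step (3) is Levin's proof of the coding theorem [10, Prop. 1], applied to $Q$ in place of a universal semimeasure.

The closest precedent for step (2) is due to Aksak and Turgut [11]. For complete erasure, they realize prescribed heat transfers under a strict inequality by shifting the contents of infinite chains of bath registers. There one must account for the energy of the shift itself. In a stack no such term arises, because the energy of an entry does not depend on its depth. The stack can be viewed as Bennett's history tape [12] placed in thermal equilibrium, and for a one-letter alphabet our exchange is the oscillator "$\beta$-swap" [13, 14]. The geometric series is familiar from noiseless coding [15] and from Gibbs states on the full Fock space [16]. Our contribution is to use this bath to realize the heat functions of [3] directly.

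### C. Notation

Logarithms are to base 2 and $kT\ln 2=1$, so energy $E$ has Boltzmann weight $2^{-E}$. The length of a string is $\ell(x)$, the empty string is $\lambda$, and juxtaposition denotes concatenation. A binary string $z$ names the dyadic interval $I_z=[0.z,\ 0.z+2^{-\ell(z)})$.

## II. Background on Turing machines and algorithmic information

A set of strings is prefix-free exactly when the intervals $I_z$ are disjoint. Such a set therefore obeys Kraft's inequality, $\sum_z2^{-\ell(z)}\le1$.

We use the standard conventions for prefix complexity [4, 17]. A *prefix machine* is a partial computable function $D(z,y)$ that halts, for each $y$, on a prefix-free set of strings $z$. Fix a reference prefix machine $R$ such that every prefix machine $D$ has a string $\sigma_D$ with $R(\sigma_Dz,y)=D(z,y)$ for all $z,y$. Define

$$K(x|y)=\min\{\ell(z):R(z,y)=x\},\qquad K(x)=K(x|\lambda).$$

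It is immediate that

$$D(z,y)=x\quad\Longrightarrow\quad K(x|y)\le \ell(z)+\ell(\sigma_D).\tag{1}$$

A real function $Q$ is *upper semicomputable* if some program, given $x\in\operatorname{dom}Q$, lists the rationals greater than $Q(x)$. Let $K(Q)$ be the least complexity of such a program. Let $K(f)$ be the least complexity of a program computing the partial function $f$, and $K(Q,f)$ that of a pair of programs for $Q$ and $f$. Concatenating descriptions gives

$$K(Q,f)\le K(Q)+K(f)+O(1).\tag{2}$$

A fixed procedure turns a program that approximates $Q/kT$, either from above or to any requested precision, into a listing program of the above kind. Our bound therefore also holds if the complexity of the heat function is defined by those approximations.

As in [3], a TM $M$ computes a partial function $\phi_M$ with prefix-free domain. A TM $U$ is *universal* (a UTM) if every $M$ has a string $\sigma$ with $\phi_U(\sigma x)=\phi_M(x)$ for all $x$.

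## III. Background on statistical physics

### A. Physical setup

A driven system with countable state space $\mathcal X$ is coupled to a bath that starts in its Boltzmann distribution. The joint Hamiltonian has the form $H_X^t+H_B+H_{\rm int}$ [3, 18], and the coupling may be switched on and off. The *heat function* $Q(x)$ is the expected increase in bath energy when the system starts in $x$. A process *realizes* a partial function $f$ if it takes each $x\in\operatorname{dom}f$ to $f(x)$ with probability one.

For a distribution $p$ on $\operatorname{dom}f$ with output distribution $p_Y$, the entropy lost by the system is

$$S(X|f(X))=\sum_x p(x)\log\frac{p_Y(f(x))}{p(x)}\in[0,\infty].$$

This equals $S(p)-S(p_Y)$ whenever $S(p_Y)$ is finite. The second law says that $\langle Q\rangle_p\ge S(X|f(X))$. We need to assume it only for $p$ of finite support.

We permit the idealizations used in [3]: one auxiliary state per output, Hamiltonians that need not be computable, an infinite bath, and limits of processes.

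### B. Realizable heat functions

The following is Proposition 1 of [3], with an added statement about when a limit is used.

**Proposition 1.** *Let $\mathcal X$ be countable, and let $f:\mathcal X\to\mathcal X$ and $G:\mathcal X\to\mathbb R$ be partial functions with the same domain. The following are equivalent.*

1. *$\langle G\rangle_p\ge S(X|f(X))$ for every distribution $p$ on $\operatorname{dom}f$.*
2. *For every $y\in\operatorname{img}f$,*
$$Z(y):=\sum_{x:f(x)=y}2^{-G(x)}\le1.\tag{3}$$
3. *Some realization of $f$ has heat function $G$ on $\operatorname{dom}f$.*

*If $Z(y)<1$ for all $y$, the realization can be chosen to release exactly $G(x)$ on every trajectory from $x$, with no limit taken. In general, it can be chosen as the limit $\epsilon\downarrow0$ of processes that release $G(x)+\epsilon$.*

The proof is in Appendix A.

## IV. Dominating realization

We now state the main theorem [3, Sec. V and App. E]. It applies to $f=\phi_M$ for any TM $M$, universal or not.

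**Theorem 2.** *Let $f$ be a partial computable function on $\{0,1\}^*$.*

*(a) There is a realization of $f$, with no limit taken, whose heat function is*

$$Q_{\rm dom}(x)=K(x|f(x)).$$

*(b) Every realization of $f$ with an upper-semicomputable heat function $Q$ satisfies*

$$Q(x)\ge Q_{\rm dom}(x)-K(Q,f)-c\qquad\text{for all }x\in\operatorname{dom}f,\tag{4}$$

*where $c$ depends only on the reference machine $R$.*

The proof is in Appendix B. Part (b) uses no property of the realization beyond the second law, and it covers every computable heat function.

Combining (2) and (4) and restoring units gives the tradeoff between heat and complexity found in [3]. For $y=f(x)$,

$$\frac{Q(x)}{kT\ln2}+K(Q/kT)+K(f)\ge K(x|y)-O(1),$$

with a constant independent of $x$, $Q$ and $f$.

## V. Coin-flipping realization and universal machines

The other realization studied in [3] is the *coin-flipping realization* of a TM $M$. Its heat function is

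$$Q_{\rm coin}(x)=\ell(x)+\log m(\phi_M(x)),\qquad m(y)=\sum_{x:\phi_M(x)=y}2^{-\ell(x)}.$$

Here $Z(y)=1$, so Proposition 1 supplies this realization as a limit. For inputs drawn from $p(x)\propto2^{-\ell(x)}$ we have $Q_{\rm coin}(x)=\log[p_Y(\phi_M(x))/p(x)]$. The heat then matches the entropy loss term by term, and no entropy is produced.

**Corollary 3.** *Let $U$ be a UTM, and let $Q$ be either $Q_{\rm coin}$ or $Q_{\rm dom}$ for $U$. With constants that may depend on $U$ and $R$:*

*(a) $Q_{\rm coin}(x)=\ell(x)-K(\phi_U(x))+O(1)$.*

*(b) The thermodynamic complexity $\min_{x:\phi_U(x)=y}Q(x)$ is bounded as a function of $y$.*

*(c) Suppose that $p(x|y)\propto2^{-Q(x)}$ on $\phi_U^{-1}(y)$ for every output $y$ of positive probability. Then every realization of $U$ releases infinite expected heat on $p$.*

The distributions in (c) include those considered in [3] as minimizers of entropy production. The proof is in Appendix C.

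## VI. Discussion

A single inequality drives both halves of the theorem. In its strict form it makes a stack of inputs into a heat bath, and in either form it leaves room in the unit interval for descriptions of those inputs. Theorem 2 implies Levin's coding theorem (see Appendix C), so any proof must establish or import that result. Here it is established in Appendix B.

Our realization and that of [3] put the design effort in different places. Theirs drives the system slowly against an ideal bath, while ours uses two exchanges and a bath chosen to suit $G$. The theorem leaves the bath unspecified, so either suffices. The remark in Appendix A shows that one family of baths can serve for all $G$ if a limit is allowed. Neither construction is a laboratory design, and for a UTM the function $Q_{\rm dom}$ remains uncomputable.

## References

[1] R. Landauer, "Irreversibility and heat generation in the computing process," IBM J. Res. Dev. **5**, 183 (1961).

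[2] W. H. Zurek, "Thermodynamic cost of computation, algorithmic complexity and the information metric," Nature **341**, 119 (1989).

[3] A. Kolchinsky and D. H. Wolpert, "Thermodynamic costs of Turing machines," Phys. Rev. Research **2**, 033312 (2020); arXiv:1912.04685.

[4] P. M. B. Vitányi, "Conditional Kolmogorov complexity and universal probability," Theor. Comput. Sci. **501**, 93 (2013).

[5] A. Kolchinsky, "Generalized Zurek's bound on the cost of an individual classical or quantum computation," arXiv:2301.06838.

[6] A. Ebtekar and M. Hutter, "Foundations of algorithmic thermodynamics," arXiv:2308.06927.

[7] J. Zhu, "A thermodynamically universal Turing machine," arXiv:2308.02308.

[8] A. Condon, D. Doty, N. Kornerup, D. Soloveichik and D. Wolpert, "The thermodynamic complexity of circuits," arXiv:2610.33193.

[9] S. Turgut, "Relations between entropies produced in nondeterministic thermodynamic processes," Phys. Rev. E **79**, 041102 (2009).

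[10] L. A. Levin, "Randomness conservation inequalities; information and independence in mathematical theories," Inf. Control **61**, 15 (1984).

[11] Ç. Aksak and S. Turgut, "Heat transfer operators associated with quantum operations," arXiv:1002.0733.

[12] C. H. Bennett, "Logical reversibility of computation," IBM J. Res. Dev. **17**, 525 (1973).

[13] M. Lostaglio, Á. M. Alhambra and C. Perry, "Elementary thermal operations," arXiv:1607.00394.

[14] X. Hu, "Thermal operations involving a single-mode bosonic bath," arXiv:1807.02942.

[15] C. E. Shannon, "A mathematical theory of communication," Bell Syst. Tech. J. **27**, 379 (1948).

[16] D. E. Evans, "On $O_n$," Publ. Res. Inst. Math. Sci. **16**, 915 (1980).

[17] M. Li and P. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed. (Springer, 2008).

[18] M. Esposito, K. Lindenberg and C. Van den Broeck, "Entropy production as correlation between system and reservoir," New J. Phys. **12**, 013013 (2010).

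[19] M. Campisi, F. Zhan, P. Talkner and P. Hänggi, "Logarithmic oscillators: ideal Hamiltonian thermostats," Phys. Rev. Lett. **108**, 250601 (2012).

## Appendix A: Proof of Proposition 1

**Each of 1 and 3 implies 2.** In either case $\langle G\rangle_p\ge S(X|f(X))$ for all $p$ of finite support. Let $A\subseteq f^{-1}(y)$ be finite and nonempty, and take $p(x)=2^{-G(x)}/Z_A$ on $A$, where $Z_A=\sum_{x\in A}2^{-G(x)}$. Then $S(X|f(X))=\langle G\rangle_p+\log Z_A$, so $Z_A\le1$. Taking the supremum over $A$ gives (3).

**2 implies 1.** By (3), $G\ge0$, and we may assume $\langle G\rangle_p<\infty$. Jensen's inequality gives

$$S(X|f(X))-\langle G\rangle_p=\Big\langle\log\frac{p_Y(f(X))\,2^{-G(X)}}{p(X)}\Big\rangle_p\le\log\sum_yp_Y(y)Z(y)\le0.$$

**2 implies 3.** Suppose first that every $Z(y)<1$. Give the bath one independent stack for each $y\in\operatorname{img}f$. A state of stack $y$ is a finite word $b=x_1\cdots x_n$, $n\ge0$, over the alphabet $f^{-1}(y)$, and its energy is $G(x_1)+\dots+G(x_n)$. Its partition function is

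$$\sum_{n\ge0}Z(y)^n=\frac1{1-Z(y)}<\infty,$$

so each stack has a Boltzmann distribution.

Adjoin to the system a new state $a_y$ for each output $y$. For $y=f(x)$, and showing only stack $y$, the process is

$$(x,b)\ \longmapsto\ (a_y,\,xb)\ \longmapsto\ (y,\,xb).\tag{5}$$

The first step exchanges the two states in each pair $\{(x,b),(a_y,xb)\}$. These pairs are disjoint, because the word $xb$ determines both $x$ and $b$. The second step exchanges $a_y$ with $y$ for each output $y$, and acts on the system alone. Each step fixes all other states, so (5) is a permutation of the joint states. It sends $x$ to $f(x)$ and raises the bath energy by exactly $G(x)$.

This permutation is generated by a Hamiltonian. Give each system state $x\in\operatorname{dom}f$ energy $G(x)$, and all other system states energy zero. The first exchange, viewed as an operator $V$, then commutes with $H_X+H_B$. Since $V$ is Hermitian and $V^2=1$, we have $e^{-i\pi V/2}=-iV$. A coupling $H_{\rm int}=gV$ applied for time $\pi\hbar/2g$ therefore performs the exchange, up to phases. A pulse on the system alone performs the second exchange in the same way.

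Finally, if some $Z(y)=1$, apply the construction to $G+\epsilon$, whose sums are at most $2^{-\epsilon}<1$. The map (5) does not depend on $\epsilon$, and the heat tends to $G$ uniformly as $\epsilon\downarrow0$. ∎

**Remark (not used elsewhere).** The stacks depend on $G$ and may have infinite mean energy. Both features can be removed at the price of a limit. Take as the bath the phase-space strip $q\ge1$, $0\le r<1$, with logarithmic energy $(1+\epsilon)\log q$ (compare [19]). Its partition function and mean energy are finite. Enumerate each preimage, put $w_x=2^{-G(x)}$, and let $c_x$ be the sum of the weights that precede $x$ in its preimage. Replace the push by the baker's map

$$(q,r)\mapsto(q/w_x,\ c_x+w_xr).$$

This map preserves area. By (3), its images for distinct $x\in f^{-1}(y)$ are disjoint subsets of the strip, so it defines an exchange as before. The heat is $(1+\epsilon)G(x)$, which tends to $G(x)$.

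## Appendix B: Proof of Theorem 2

**(a)** Fix $y$ and choose, for each $x$, one shortest $z$ with $R(z,y)=x$. These strings lie in the prefix-free set on which $R(\cdot,y)$ halts. They do not exhaust that set, since a prefix machine can print the same output on both $0$ and $1$. Hence $\sum_x2^{-K(x|y)}<1$, and Proposition 1 applies with $G(x)=K(x|f(x))$.

**(b)** By Proposition 1, $\sum_{x:f(x)=y}2^{-Q(x)}\le1$ for every $y$. In particular, $Q\ge0$.

Let $e$ be a pair of programs for $Q$ and $f$. Given $e$ and $y$, run these programs in parallel on all inputs, and list without repetition the pairs $(x,n)$ with

$$f(x)=y,\qquad n\in\mathbb N,\qquad n>Q(x)+2.$$

As each pair appears, assign to it the leftmost dyadic interval of length $2^{-n}$ in $[0,\infty)$ that lies to the right of all earlier intervals.

This assignment advances the rightmost endpoint by less than $2\cdot2^{-n}$. The least $n$ listed with $x$ is $n_x=\lfloor Q(x)\rfloor+3$, so the total advance is at most

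$$\sum_{x:f(x)=y}\ \sum_{n\ge n_x}2^{1-n}=\sum_{x:f(x)=y}2^{2-n_x}\le\sum_{x:f(x)=y}2^{-Q(x)}\le1.$$

All the intervals therefore lie in $[0,1)$. In particular, the pair $(x,n_x)$ receives an interval $I_z$ with $\ell(z)=n_x\le Q(x)+3$.

Now define a single machine $D$. On input $(u,y)$, it searches for a splitting $u=sz$ such that $R(s,\lambda)$ halts, and calls the result $e$. It then runs the procedure above on $e$ and $y$, and outputs $x$ if $I_z$ is ever assigned to a pair $(x,n)$. The strings $s$ form a prefix-free set, and the assigned intervals are disjoint whatever $e$ is. Thus $D$ is a prefix machine, and it does not depend on $Q$ or $f$.

Choose $s$ of length $K(Q,f)$ describing a pair of programs for $Q$ and $f$. Then (1) gives

$$K(x|f(x))\le K(Q,f)+Q(x)+3+\ell(\sigma_D),$$

which is (4) with $c=3+\ell(\sigma_D)$. ∎

## Appendix C: Proof of Corollary 3

**(a)** Since $U$ simulates $R(\cdot,\lambda)$, every $y$ has a $U$-program of length at most $K(y)+O(1)$. Hence $-\log m(y)\le K(y)+O(1)$.

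The function $-\log m$ is upper semicomputable, and $\sum_ym(y)\le1$ by Kraft's inequality. By Proposition 1 it is a heat function of the constant map $y\mapsto\lambda$. Theorem 2(b) then gives $K(y)\le-\log m(y)+O(1)$. Together, the two bounds are Levin's coding theorem, and substituting into the definition of $Q_{\rm coin}$ proves (a).

**(b)** Both heat functions are nonnegative. By (a), the program of length at most $K(y)+O(1)$ found above has $Q_{\rm coin}=O(1)$. For $Q_{\rm dom}$, let $\sigma$ make $U$ simulate the map $1^{\ell(y)}0y\mapsto y$. The input $x=\sigma1^{\ell(y)}0y$ has output $y$ and is computable from $y$, so $K(x|y)=O(1)$.

**(c)** Both heat functions satisfy $Q(x)\le\ell(x)+O(1)$. For $Q_{\rm coin}$ this holds because $m\le1$. For $Q_{\rm dom}$ it follows from (1), applied to the prefix machine that outputs $z$ if $U$ halts on $z$. Since $Z(y)\le1$, there is a $\gamma\in(0,1]$ such that $p(x|y)\ge\gamma2^{-\ell(x)}$ on $\phi_U^{-1}(y)$.

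The function $-t\log t$ increases on $[0,1/4]$. So for all but finitely many $x\in\phi_U^{-1}(y)$,

$$-p(x|y)\log p(x|y)\ge\gamma\,2^{-\ell(x)}\ell(x).\tag{6}$$

By universality, there is a string $\sigma_y$ such that $U$ outputs $y$ on every input $\sigma_y1^n0w$ with $n\ge0$ and $\ell(w)=2^n$. For fixed $n$, these inputs have length greater than $2^n$, and their weights $2^{-\ell(x)}$ sum to $2^{-\ell(\sigma_y)-n-1}$. Each $n$ therefore contributes at least $\gamma\,2^{-\ell(\sigma_y)-1}$ to the sum of the right side of (6), and that sum diverges.

It follows that $S(X|\phi_U(X))=\infty$. By Proposition 1, the heat function of every realization of $U$ satisfies condition 1, so its expectation under $p$ is infinite. ∎
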